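\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Sdim}{Sdim}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\diag}{diag}
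\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\im}{Im}

\title{On the Sample Complexity of Two-Layer Networks\\ with Eigenvalue-Wise Lipschitz Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norm-bounded two-layer networks with an element-wise Lipschitz activation have a sample complexity that is quadratic in the norms and at most poly-logarithmic in the width. We ask what happens when the activation is element-wise in a basis chosen by its own input. That is, the hidden layer is a symmetric $n\times n$ matrix, and an $L$-Lipschitz function $\varphi$ with $\varphi(0)=0$ is applied to each eigenvalue. For the class
\[
\left\{\x\mapsto \ip{V,\varphi(W\x)} : \|W-W^0\|_F\le R,\ \|V\|_F\le r,\ \|\x\|\le B\right\}
\]
with $W^0=0$, we prove that the worst-case sample complexity is
\[
2^{\Theta(LBRr/\epsilon)}.
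\]
It lies strictly between the $\tilde\Theta((LBRr/\epsilon)^2)$ of element-wise activations and the $2^{\tilde\Theta((LBRr/\epsilon)^2)}$ of general Lipschitz activations.

We then show that the logarithmic dependence on the width fails for the matrix ReLU, the projection onto the positive semidefinite cone. With weights of poly-logarithmic norm it shatters $n^{1-\delta}$ points, for any $\delta>0$. Around a non-zero initialization, it shatters more points than any fixed power of $\log n$ even when all norms are constant. The upper bound is proved by smoothing the activation along a positive definite matrix determined by the weights. The lower bounds are proved by making the eigenvalues run catalytic branching programs and local decoders.
\end{abstract}

\section{Introduction}

Neural networks often generalize from far fewer examples than they have parameters. One explanation is that the relevant measure of capacity is the size of the weights rather than their number \citep{NTS15,BFT17,GRS18,DG19}.

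For two-layer networks this explanation can be made precise. \citet{VSS22} proved a width-independent bound, quadratic in the Frobenius norm, for every element-wise Lipschitz activation. \citet{DG24} obtained such a bound in terms of the distance from initialization, with a poly-logarithmic dependence on the width; see also \citet{LX26}. They also showed that the element-wise assumption cannot be dropped, by constructing a Lipschitz activation whose sample complexity is linear in the width. \citet{MS23} then determined the size-independent behavior of general Lipschitz activations. Around the origin the sample complexity is exponential in the \emph{square} of the norm, and around other initializations it can be unbounded.

The activations in these lower bounds are look-up tables, designed together with the sample so as to store every labeling. They say little about activations that are given in advance, and they do not tell us which aspect of being element-wise matters. An element-wise activation is described by a single scalar function, and it applies this function in a fixed basis. Does the basis have to be fixed?

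There is a standard way to let it vary: arrange the hidden layer as a symmetric matrix and apply the scalar function to the eigenvalues. We call such activations \emph{eigenvalue-wise}. They are used in networks with matrix-valued features \citep{IVS15,HVG17}. Eigenvalues of matrices that depend affinely on the input have also been studied as predictors in their own right \citep{OC21,Sht26}. An eigenvalue-wise activation has the same Lipschitz constant as its scalar function, and when the weight matrices commute the network is an ordinary element-wise one. Nevertheless, the only size-independent bound that we know to apply to all of these activations is the general bound of \citet{MS23}.

Our first contribution is to determine their worst-case sample complexity around the origin. It is exponential in the \emph{first} power of the norm, and our upper and lower bounds agree up to a constant factor in the exponent. Our second contribution concerns the most familiar example, the matrix ReLU. We show that its sample complexity can be polynomial in the width while the norms are poly-logarithmic. The phenomenon found by \citet{DG24} thus occurs for a standard activation.

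The lower bounds combine tools from other areas. We encode a product of orthogonal matrices in a spectrum by the cyclic version of the Feynman--Kitaev clock, which has been used to prove hardness results for matrix functions in quantum complexity \citep{JW07,CM17,JLSWZ26}. The products that we encode come from catalytic branching programs \citep{Pot17,CM24} and from locally decodable codes \citep{Efr09}, which we use in the manner of \citet{BNR12}.

\section{Preliminaries}

\subsection{Notations}

Vectors are written in bold. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Euclidean norm of the entries of a matrix or a tensor is $\|\cdot\|_F$, and $\ip{\cdot,\cdot}$ is the corresponding inner product. The set of eigenvalues of $Y$ is $\spec(Y)$. The base of $\log$ is $2$, the imaginary unit is $\ii$, and $\relu(t)=\max\{t,0\}$. The symbols $\lesssim$, $O$ and $\Theta$ hide universal constants, and a tilde hides logarithmic factors as well.

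\subsection{The Two-Layer Model}

Let $\Sym(n)$ be the space of real symmetric $n\times n$ matrices. With the Frobenius norm it is isometric to $\R^\T$, where $\T=n(n+1)/2$ is the width of our networks. For $\varphi:\R\to\R$ and a matrix with spectral decomposition $Y=\sum_j\mu_j\uu_j\uu_j^T$, put $\varphi(Y)=\sum_j\varphi(\mu_j)\uu_j\uu_j^T$. We always assume that $\varphi(0)=0$. The following fact is classical.

\begin{lemma}\label{lem:lip}
If $\varphi$ is $L$-Lipschitz, then $\|\varphi(Y)-\varphi(Y')\|_F\le L\|Y-Y'\|_F$ for all $Y,Y'\in\Sym(n)$.
\end{lemma}
\begin{proof}
In terms of the two spectral decompositions,
\[
\|\varphi(Y)-\varphi(Y')\|_F^2=\sum_{j,l}\big(\varphi(\mu_j)-\varphi(\mu'_l)\big)^2\ip{\uu_j,\uu'_l}^2 .
\]
Compare this with the same identity for the function $t\mapsto t$.
\end{proof}

The first layer is a linear map $W:\R^d\to\Sym(n)$, that is, a $\T\times d$ matrix. If its columns are $A_1,\dots,A_d\in\Sym(n)$, then $W\x=\sum_a x_aA_a$ and $\|W\|_F^2=\sum_a\|A_a\|_F^2$. Given an initialization $W^0$, we consider the following class of functions on $\X_B=\{\x\in\R^d:\|\x\|\le B\}$:
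\begin{equation}\label{eq:class}
\HH^\varphi_{n,B,R,r}=\Big\{\x\mapsto\ip{V,\varphi(W\x)} : \|W-W^0\|_F\le R,\ V\in\Sym(n),\ \|V\|_F\le r\Big\}.
\end{equation}
This is the class of \citet{DG24} for the $L$-Lipschitz activation $Y\mapsto\varphi(Y)$ on $\R^\T$. By padding with zeros, any network can be realized with larger $n$ and $d$ and the same norms.

\subsection{Rademacher Complexity and Strong Shattering}

The Rademacher complexity of a class $\HH\subset\R^\X$ is
\[
\Rad_m(\HH)=\sup_{\x_1,\dots,\x_m\in\X}\ \E_{\y}\sup_{h\in\HH}\frac1m\sum_{i=1}^m y_ih(\x_i),
\]
where $\y$ is uniform in $\{\pm1\}^m$. It bounds the expected generalization gap under any $1$-Lipschitz loss, up to a factor of $2$ \citep{SSBD14}. By the \emph{sample complexity} at accuracy $\epsilon$ we mean the least $m_0$ such that $\Rad_m(\HH)\le\epsilon$ for all $m\ge m_0$. Our lower bounds are stated for a stronger notion.

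\begin{definition}
A class $\HH$ \emph{strongly shatters} $\x_1,\dots,\x_m$ if there are $\tau_1,\dots,\tau_m\in\R$ such that for every $\y\in\{\pm1\}^m$, some $h\in\HH$ satisfies $y_i(h(\x_i)-\tau_i)\ge1$ for all $i$. The largest such $m$ is denoted $\Sdim(\HH)$.
\end{definition}

If $\Sdim(\HH)\ge m$, then $\Rad_m(\HH)\ge1$. Shattering also yields lower bounds for arbitrary learning algorithms \citep{BLW96}. We will need the following partial converse once.

\begin{lemma}\label{lem:mv}
For every $\eta\in(0,1)$ there is $c>0$ such that the following holds. If $\mathcal F\subset[-1,1]^{[m]}$ satisfies $\E_\y\sup_{f\in\mathcal F}\frac1m\sum_iy_if(i)\ge\eta$, then $\Sdim(c^{-1}\mathcal F)\ge cm$.
\end{lemma}
\begin{proof}
By Theorem 1 of \citet{MV03}, there is a universal $C$ such that for $t\in(0,1)$, the class $\mathcal F$ has a $t$-net in the normalized Euclidean norm of size at most $(2/t)^{CD}$, where $D=\Sdim(\frac Ct\mathcal F)$. Massart's lemma then gives $\eta\le t+\sqrt{2CD\ln(2/t)/m}$. Take $t=\eta/2$.
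\end{proof}

\subsection{Locally Decodable Codes}

Let $\alpha,\beta\in(0,\frac12)$. A map $\{\pm1\}^m\to\{\pm1\}^M$ is a \emph{$3$-query locally decodable code of quality $(\alpha,\beta)$} if for every $i\in[m]$ there is a randomized decoder with the following property. Given any word that differs from the encoding of $\y$ in at most $\alpha M$ places, it reads three coordinates non-adaptively and returns $y_i$ with probability at least $\frac12+\beta$. \citet{Efr09} constructed such codes of constant quality, for every large $m$, with
\begin{equation}\label{eq:efr}
\log\log M\lesssim\sqrt{\log m\,\log\log m}.
\end{equation}
We use these codes only through the following statement, which is Lemma 3.1 of \citet{BNR12} and goes back to \citet{BRW08}.

\begin{lemma}\label{lem:ldc}
Suppose that a code as above exists, and let $N=3M$. Then there is a map $\mathcal C:\{\pm1\}^m\to\{\pm1\}^N$ with the following property. For every $i\in[m]$ there are permutations $\pi_{i,1},\pi_{i,2},\pi_{i,3}$ of $[N]$ and signs $\xi_{i,j}$ such that, for every $j\le\lceil\alpha\beta M/9\rceil$,
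\[
\Pr_\y\Big[\xi_{i,j}\prod_{t=1}^3\mathcal C(\y)_{\pi_{i,t}(j)}=y_i\Big]\ge\frac12+\frac\beta{16}.
\]
\end{lemma}

\section{Results and Contributions}

We begin with an upper bound that depends on neither the width nor the input dimension.

\begin{theorem}\label{thm:upper}
Let $W^0=0$ and let $\varphi$ be $L$-Lipschitz. For all $n$, $d$ and $m\ge2$,
\[
\Rad_m\big(\HH^\varphi_{n,B,R,r}\big)\lesssim\frac{LBRr}{\log m}.
\]
Hence the sample complexity at accuracy $\epsilon\le LBRr$ is $2^{O(LBRr/\epsilon)}$, and $\Sdim(\HH^\varphi_{n,B,R,r})\le 2^{O(LBRr)}$.
\end{theorem}

This rate cannot be improved.

\begin{theorem}\label{thm:lower}
Let $W^0=0$. There are a $1$-Lipschitz function $\psi$ and a constant $c>0$ such that for every sufficiently large $R$ there are $n$ and $d$ with
\[
\Sdim\big(\HH^{\psi}_{n,1,R,1}\big)\ge2^{cR}
\qquad\text{and}\qquad
\Sdim\big(\HH^{\relu}_{n,1,R,1}\big)\ge2^{cR^{2/3}}.
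\]
\end{theorem}

We make three remarks. First, rescaling $\psi$ transfers the first lower bound to any values of $L,B,R,r$. So the worst-case Rademacher complexity over $\varphi$, $n$ and $d$ is $\Theta(LBRr/\log m)$. With $\rho=LBRr/\epsilon$ large, the worst-case sample complexities around the origin compare as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Activation & Sample complexity & Source\\
\hline
element-wise & $\tilde\Theta(\rho^2)$ & \citet{VSS22}\\
eigenvalue-wise & $2^{\Theta(\rho)}$ & Theorems \ref{thm:upper} and \ref{thm:lower}\\
general Lipschitz & $2^{\tilde\Theta(\rho^2)}$ & \citet{MS23}\\
\hline
\end{tabular}
\end{center}

Second, the proof of Theorem \ref{thm:upper} approximates every network, uniformly on $\X_B$, by a power series with bounded coefficients. For scalar activations this approach is due to \citet{SSS11}; see also \citet{GKKT17}. There, each neuron can be approximated by a polynomial at its own scale. In our setting there are no separate neurons, and eigenvalues of very different sizes interact. The main new step is a replacement for this neuron-by-neuron rescaling.

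Third, our proof of Theorem \ref{thm:lower} takes $n$ to be exponential in the number of shattered points. It therefore leaves room for a bound like that of \citet{DG24}, polynomial in the norms and in $\log\T$. The next result excludes such a bound for the matrix ReLU.

\begin{theorem}\label{thm:width}
Let $W^0=0$ and $\delta\in(0,1)$. For every sufficiently large $n$ there are $d\le\log n$ and $R\le(\log n)^{O(1/\delta)}$ such that
\[
\Sdim\big(\HH^{\relu}_{n,1,R,1}\big)\ge n^{1-\delta}\ge\T^{(1-\delta)/2}.
\]
\end{theorem}

The bound is almost linear in the number $n$ of scalar ReLUs that the network evaluates. If the ReLU were applied to the entries of the same matrix $W\x$, the sample complexity at constant accuracy would be poly-logarithmic in $n$.

By Theorem \ref{thm:upper}, the norm in Theorem \ref{thm:width} must be at least logarithmic in $n$. Around a non-zero initialization, constant norms suffice to rule out a poly-logarithmic bound.

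\begin{theorem}\label{thm:init}
Let the input space be $\Sym(n)\times\R$, and let $W^0(X,t)=X$, so that $\|W^0\|=1$. Suppose that there is a $3$-query locally decodable code $\{\pm1\}^m\to\{\pm1\}^M$ of quality $(\alpha,\beta)$ with $48M\le n$. Then $\Sdim(\HH^{\relu}_{n,1,1,r})\ge cm$, where $r,c>0$ depend only on $\alpha$ and $\beta$. In particular, there are universal constants $r,c>0$ such that for every sufficiently large $n$,
\[
\Sdim\big(\HH^{\relu}_{n,1,1,r}\big)\ge(\log n)^{c\log\log n/\log\log\log n}.
\]
\end{theorem}

In this construction the output layer is fixed and only the bias of the hidden layer depends on the labels. The explicit bound comes from Eq.~\eqref{eq:efr}. Shorter binary codes have recently been announced \citep{PSM26}, and the theorem applies to any code of constant quality.

\section{Proof of Theorem \ref{thm:upper}}

Replacing $\varphi(t)$ by $\varphi(BRt)/(LBR)$, we may assume that $L=B=R=r=1$. Fix a network $h(\x)=\ip{V,\varphi(Z(\x))}$, where $Z(\x)=\sum_ax_aA_a$.

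The role of the norms of the individual neurons will be played by a positive semidefinite matrix $S$ with $\sum_aA_a^2\preceq S^2$. For any such $S$, any $\|\x\|\le1$ and any complex matrix or vector $X$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dom}
\|Z(\x)X\|_F^2\le\sum_a\|A_aX\|_F^2\le\|SX\|_F^2 .
\end{equation}
We will average $\varphi(Z(\x)+\theta S)$ over a random scalar $\theta$ of order $1/K$. This changes the output by only $O(\|S\|_F/K)$. If the density of $\theta$ is an entire function, we can then move $\theta$ off the real axis at a cost of $2^{O(K)}$. There $\theta S$ dominates $Z(\x)$, and the resolvent can be expanded in powers of $\x$.

\begin{lemma}\label{lem:block}
Let $S$ be diagonal with entries in $[s_-,s_+]$, where $s_->0$, and assume that $\sum_aA_a^2\preceq S^2$. Let $V\in\Sym(n)$ and $K\ge1$. There are tensors $T_k\in(\R^d)^{\otimes k}$, $k\ge1$, such that
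\[
\|T_k\|_F\lesssim2^{-k}e^{8K}\ln\Big(\frac{2s_+}{s_-}\Big)\|V\|_F\|S\|_F
\]
and, for all $\|\x\|\le1$,
\[
\Big|\ip{V,\varphi(Z(\x))}-\sum_{k\ge1}\ip{T_k,\x^{\otimes k}}\Big|\lesssim\frac{\|V\|_F\|S\|_F}{K}.
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:dom}, $\|Z(\x)\|\le s_+$, so we are free to change $\varphi$ outside $[-s_+,s_+]$. Reflect its graph about the lines $t=\pm s_+$, and set it to zero for $|t|\ge2s_+$. The new function is $1$-Lipschitz, is supported in $[-2s_+,2s_+]$, and satisfies $|\varphi(t)|\le|t|$.

\emph{Smoothing.} Consider the Jackson kernel
\[
\kappa(\theta)=\frac{3K}{2\pi}\Big(\frac{\sin K\theta}{K\theta}\Big)^4 .
\]
On $\R$ it is a probability density with $\int|\theta|\kappa(\theta)\,d\theta\lesssim1/K$. It is entire, and $|\kappa(\theta)|\le e^{8K}|\theta|^{-4}$ in the strip $0\le\im\theta\le2$. Define
\[
\bar h(\x)=\int_\R\kappa(\theta)\ip{V,\varphi(Z(\x)+\theta S)}d\theta .
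\]
By Lemma \ref{lem:lip}, $|\bar h(\x)-\ip{V,\varphi(Z(\x))}|\lesssim\|V\|_F\|S\|_F/K$. At $\x=0$ this bounds $|\bar h(0)|$. It is therefore enough to write $\bar h(\x)-\bar h(0)$ as a series $\sum_{k\ge1}\ip{T_k,\x^{\otimes k}}$ with the stated bounds on $T_k$.

\emph{Shifting the contour.} For $\eta>0$ let
\[
\varphi_\eta(t)=-\frac1\pi\im\int_\R\frac{\varphi(z)}{t-z+\ii\eta}\,dz
\]
be the Poisson integral of $\varphi$. It converges to $\varphi$ uniformly on $\R$ as $\eta\to0$. Since $V$, $Z(\x)$ and $S$ are real, and $\kappa$ is real on $\R$,
\[
\bar h(\x)=-\frac1\pi\lim_{\eta\to0}\im\int_\R\varphi(z)\int_\R\kappa(\theta)\Tr\Big(V\big(Z(\x)+\theta S-(z-\ii\eta)I\big)^{-1}\Big)d\theta\,dz .
\]
For $\im\theta\ge0$, the imaginary part of the matrix being inverted is at least $(\eta+s_-\im\theta)I$. Thus the inverse exists, is holomorphic in $\theta$, and has norm at most $1/(\eta+s_-\im\theta)$. By Cauchy's theorem and the decay of $\kappa$, the inner integral can be moved to the line $\mathcal L=\R+2\ii$. On this line the inverse is bounded uniformly in $\eta$, so dominated convergence gives
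\begin{equation}\label{eq:contour}
\bar h(\x)=-\frac1\pi\im\int_\R\int_{\mathcal L}\varphi(z)\kappa(\theta)\Tr\Big(V\big(Z(\x)+\theta S-zI\big)^{-1}\Big)d\theta\,dz .
\end{equation}

\emph{Expanding the resolvent.} Fix $z\in\R$ and $\theta\in\mathcal L$, and let $G=(\theta S-zI)^{-1}$. For $s>0$ we have $|\theta s-z|\ge2s$, and also $|\theta s-z|\ge|\theta|\,|\im(z/\theta)|=2|z|/|\theta|$. Since $|\theta|\ge1$,
\begin{equation}\label{eq:G}
\|SG\|\le\frac12,\qquad\|G\|\le\frac{|\theta|}{2\max\{s_-,|z|\}} .
\end{equation}
By Eq.~\eqref{eq:dom}, $\|Z(\x)G\|\le\frac12$. Hence $(Z(\x)+\theta S-zI)^{-1}=\sum_{k\ge0}G(-Z(\x)G)^k$, uniformly in $z$ and $\theta$. The term $k=0$ contributes $\bar h(0)$ to Eq.~\eqref{eq:contour}. The term $k\ge1$ contributes $\ip{T_k,\x^{\otimes k}}$, where
\[
T_k=-\frac1\pi\im\int_\R\int_{\mathcal L}\varphi(z)\kappa(\theta)M_k\,d\theta\,dz,
\qquad
(M_k)_{a_1,\dots,a_k}=(-1)^k\Tr\big(VGA_{a_1}G\cdots A_{a_k}G\big).
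\]
By Eqs.~\eqref{eq:dom} and \eqref{eq:G}, $\sum_a\|A_aGX\|_F^2\le\|SGX\|_F^2\le\frac14\|X\|_F^2$ for every $X$. Summing over $a_1,\dots,a_k$ in this order, we get
\[
\sum_{a_1,\dots,a_k}\|A_{a_1}G\cdots A_{a_k}G\|_F^2\le4^{1-k}\|SG\|_F^2\le4^{1-k}\|S\|_F^2\|G\|^2 .
\]
Therefore $\|M_k\|_F\le2^{1-k}\|V\|_F\|S\|_F\|G\|^2$, and
\[
\|T_k\|_F\lesssim2^{-k}e^{8K}\|V\|_F\|S\|_F\int_{\mathcal L}\frac{|d\theta|}{|\theta|^2}\int_{-2s_+}^{2s_+}\frac{|z|\,dz}{\max\{s_-,|z|\}^2}.
\]
The two integrals equal $\pi/2$ and $1+2\ln(2s_+/s_-)$, respectively.
\end{proof}

We now take $S=(\sum_aA_a^2)^{1/2}$, so that $\|S\|_F\le1$. Conjugating $V$ and all the $A_a$ by the same orthogonal matrix does not change $h$, so we may assume that $S=\diag(s_1,\dots,s_n)$. The ratios between the $s_j$ are not bounded. The next lemma shows that distant scales can be separated.

\begin{lemma}\label{lem:split}
For every integer $K\ge2$ there are disjoint sets $F_1,\dots,F_p\subset\{j:s_j>0\}$ such that:
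\begin{enumerate}
\item $s_j/s_l\le K^{K^2}$ whenever $j$ and $l$ belong to the same set.
\item If $Z'(\x)$ is obtained from $Z(\x)$ by zeroing the entries outside $\bigcup_b(F_b\times F_b)$, then $\|Z(\x)-Z'(\x)\|_F\le2/K$ for all $\|\x\|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $s_j>0$, define the level of $j$ to be the integer $\ell\ge0$ with $K^{-\ell-1}<s_j\le K^{-\ell}$. Since $\sum_js_j^2\le1$, there is a residue class modulo $K^2$ such that the indices whose levels lie in it have $\sum s_j^2\le K^{-2}$. Discard these indices, and also those with $s_j=0$. The remaining levels form runs of at most $K^2-1$ consecutive integers. Let each $F_b$ consist of the indices whose levels lie in one run. This gives the first item.

If $j$ and $l$ lie in different sets and $s_l<s_j$, then their levels differ by at least two, so $s_l\le s_j/K$. Let $Q_j$ be the projection onto the coordinates $\{l:s_l\le s_j/K\}$, and write $Z=Z(\x)$. By Eq.~\eqref{eq:dom},
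\[
\|Z\e_j\|\le s_j\qquad\text{and}\qquad\|Q_jZ\e_j\|\le\|ZQ_j\|\le\|SQ_j\|\le s_j/K .
\]
As $Z$ is symmetric,
\[
\|Z-Z'(\x)\|_F^2\le2\sum_{j\text{ discarded}}\|Z\e_j\|^2+2\sum_j\|Q_jZ\e_j\|^2\le\frac4{K^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix an integer $K\ge2$, and let a subscript $b$ denote the principal submatrix indexed by $F_b$. By Lemmas \ref{lem:lip} and \ref{lem:split}, $h(\x)$ is within $2/K$ of
\[
\ip{V,\varphi(Z'(\x))}=\sum_b\ip{V_b,\varphi(Z(\x)_b)} .
\]
We have $\sum_a((A_a)_b)^2\preceq(\sum_aA_a^2)_b=S_b^2$, so Lemma \ref{lem:block} applies to each summand. Moreover, $\sum_b\|V_b\|_F\|S_b\|_F\le1$. Adding up the tensors of the blocks, we obtain tensors $T_k$ with
\[
\|T_k\|_F\lesssim2^{-k}e^{8K}K^2\ln K\lesssim2^{-k}e^{9K}
\qquad\text{and}\qquad
\sup_{\|\x\|\le1}\Big|h(\x)-\sum_{k\ge1}\ip{T_k,\x^{\otimes k}}\Big|\lesssim\frac1K .
\]
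This holds for every $h$ in the class. Since $\E_\y\|\sum_iy_i\x_i^{\otimes k}\|_F\le\sqrt m$ for any points in the unit ball,
\[
\Rad_m\big(\HH^\varphi_{n,1,1,1}\big)\lesssim\frac1K+\frac{e^{9K}}{\sqrt m}.
\]
For $m\ge e^{40}$, the choice $K=\lfloor(\ln m)/20\rfloor$ makes this $O(1/\log m)$. For smaller $m$ the claim follows from $|h|\le1$.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower}, \ref{thm:width} and \ref{thm:init}}

The three proofs share a plan. For every labeling $\y$ and every example $\x_i$ we find a short sequence of orthogonal matrices, each linear in $\x_i$, whose product reveals $y_i$. We place these matrices on the edges of a cycle. The spectrum of the resulting symmetric matrix depends only on the product, and the activation reads it off. The norms that this requires depend on the \emph{length} of the sequence but not on the \emph{size} of the matrices, which is where the labels are stored.

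\subsection{From Products to Networks}

Let $k$ be a positive multiple of $8$. Denote the standard basis of $\R^k$ by $\e_0,\dots,\e_{k-1}$, and put $\e_k=\e_0$. For $U_1,\dots,U_k\in\R^{N\times N}$ define
\[
C=\sum_{t=1}^k\e_t\e_{t-1}^T\otimes U_t,\qquad J(U_1,\dots,U_k)=C+C^T\in\Sym(kN).
\]
The map $J$ is linear in the tuple $(U_1,\dots,U_k)$, and $\|J(U_1,\dots,U_k)\|_F^2=2\sum_t\|U_t\|_F^2$. We call the tuple a \emph{cycle} if every $U_t$ is orthogonal, $U_t=I$ for $t\le k/2$, and the \emph{product} $\Omega=U_k\cdots U_1$ is symmetric.

Let $C_\pm$ and $J_\pm$ be the $k\times k$ matrices obtained from the scalar cycles $(1,\dots,1,\pm1)$. Note that $C_\pm$ is a signed cyclic permutation matrix, $C_\pm^k=\pm I$, and $J_\pm=C_\pm+C_\pm^{-1}$. The eigenvalues of $J_\pm$ are $2\cos(\pi j/k)$ for $0\le j<2k$, with $j$ even for $J_+$ and odd for $J_-$.

Given $\varphi$ and $\lambda>0$, let $\Delta$ be the matrix $(\varphi(\lambda J_+)-\varphi(\lambda J_-))/\lambda$ with all entries outside the top-left $\frac k2\times\frac k2$ block set to zero. We call $\gamma=\|\Delta\|_F$ the \emph{gap}.

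\begin{lemma}\label{lem:clock}
Assume that $\gamma>0$, and let $V=\Delta\otimes I_N/(\gamma\sqrt N)$, so that $\|V\|_F=1$. There is $\tau\in\R$ such that every cycle of $k$ matrices of size $N$, with product $\Omega$, satisfies
\[
\ip{V,\varphi\big(\lambda J(U_1,\dots,U_k)\big)}=\tau+\frac{\lambda\gamma\sqrt N}{2}\cdot\frac{\Tr\Omega}{N}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the block-diagonal orthogonal matrix whose blocks are $I,\,U_1,\,U_2U_1,\dots,\,U_{k-1}\cdots U_1$. The block $(t,t-1)$ of $\Gamma^TC\Gamma$ is $I$ for $1\le t<k$, and its block $(0,k-1)$ is $\Omega$. Since $\Omega$ is symmetric and orthogonal, $\Pi_\pm=(I\pm\Omega)/2$ are complementary orthogonal projections, and $\Gamma^TC\Gamma=C_+\otimes\Pi_++C_-\otimes\Pi_-$. Thus
\[
\Gamma^T\varphi\big(\lambda J(U_1,\dots,U_k)\big)\Gamma=\varphi(\lambda J_+)\otimes\Pi_++\varphi(\lambda J_-)\otimes\Pi_- .
\]
The first $k/2$ blocks of $\Gamma$ equal $I$, so $\Gamma^TV\Gamma=V$. The inner product in the statement is therefore
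\[
\frac{1}{\gamma\sqrt N}\left(\ip{\Delta,\varphi(\lambda J_+)}\frac{N+\Tr\Omega}2+\ip{\Delta,\varphi(\lambda J_-)}\frac{N-\Tr\Omega}2\right).
\]
It remains to note that $\ip{\Delta,\varphi(\lambda J_+)-\varphi(\lambda J_-)}=\lambda\gamma^2$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\lambda>0$.
\begin{enumerate}
\item If $\varphi=\relu$, then $\gamma\ge1/(3k)$.
\item If $\varphi$ vanishes on $\spec(\lambda J_+)$, and $\varphi(t)\ge\frac12\dist(t,\spec(\lambda J_+))$ for all $t\in\spec(\lambda J_-)$, then $\gamma\ge1/(6\sqrt k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, write $\relu(t)=(t+|t|)/2$. The matrices $J_+$ and $J_-$ agree on the top-left block, so on this block $\Delta=(|J_+|-|J_-|)/2$, where $|\cdot|$ is applied to the eigenvalues. The absolutely convergent Fourier series
\[
|2\cos\omega|=\sum_{u\text{ even}}c_ue^{\ii u\omega},\qquad c_u=\frac4\pi\cdot\frac{(-1)^{u/2+1}}{u^2-1},
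\]
gives $|J_\pm|=\sum_{u\text{ even}}c_uC_\pm^u$. The entry $(t,t')$ of $C_\pm^u$ is $(\pm1)^j$ if $u=t-t'+jk$ for an integer $j$, and is zero otherwise. Hence, for $0\le t,t'<k/2$ with $t-t'$ even,
\[
\Delta_{t,t'}=\sum_{j\text{ odd}}c_{t-t'+jk}.
\]
The indices in this sum are non-zero and congruent modulo $4$, so all the terms have the same sign. One of the indices is at most $k$ in absolute value, and so $|\Delta_{t,t'}|\ge1/k^2$. There are $k^2/8$ such pairs $(t,t')$, which gives $\gamma\ge1/(\sqrt8\,k)$.

For the second item, consider the $k/4$ odd integers $j\in[k/4,3k/4]$. For each of them, the distance from $2\cos(\pi j/k)$ to $\spec(J_+)$ is
\[
\min_\pm\ 4\sin\Big(\frac{\pi(j\pm1/2)}k\Big)\sin\Big(\frac\pi{2k}\Big)\ge\frac2k .
\]
As $\varphi\ge0$ on $\spec(\lambda J_-)$, we get $\Tr\varphi(\lambda J_-)\ge\lambda/4$. The matrix $\varphi(\lambda J_-)$ commutes with $C_-$, so its diagonal entries are equal, and each is at least $\lambda/(4k)$. Since $\varphi(\lambda J_+)=0$, we conclude that $\gamma\ge\sqrt{k/2}/(4k)$.
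\end{proof}

\begin{definition}
Let $\x_1,\dots,\x_m$ lie in the unit ball of $\R^d$. A \emph{program} for these points, of length $k$, size $N$ and cost $\Lambda$, assigns to each $\y\in\{\pm1\}^m$ linear maps $U^\y_t(\x)=\sum_ax_aU^\y_{t,a}\in\R^{N\times N}$, $t\in[k]$, such that:
\begin{enumerate}
\item $\sum_a\|U^\y_{t,a}\|^2\le\Lambda^2$ for every $t$.
\item $(U_1^\y(\x_i),\dots,U_k^\y(\x_i))$ is a cycle with product $y_iI$, for every $i$.
\end{enumerate}
\end{definition}

\begin{corollary}\label{cor:program}
Suppose that $\x_1,\dots,\x_m$ have a program of length $k$, size $N$ and cost $\Lambda$. Let $W^0=0$ and $n\ge kN$. Then $\HH^\varphi_{n,1,R,1}$ strongly shatters these points in each of the following cases:
\begin{enumerate}
\item $\varphi=\relu$ and $R\ge9\Lambda k^{3/2}$.
\item $\varphi$ satisfies the assumption of Lemma \ref{lem:gap}(2) with $\lambda=12\sqrt{k/N}$, and $R\ge17\Lambda k$.
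\end{enumerate}
\end{corollary}

\begin{proof}
In the first case let $\lambda=6k/\sqrt N$. In both cases, Lemma \ref{lem:gap} gives $\lambda\gamma\sqrt N/2\ge1$. Define $W^\y\x=\lambda J(U_1^\y(\x),\dots,U_k^\y(\x))$. Then
\[
\|W^\y\|_F^2=2\lambda^2\sum_{t,a}\|U^\y_{t,a}\|_F^2\le2\lambda^2kN\Lambda^2\le R^2 .
\]
With $V$ and $\tau$ from Lemma \ref{lem:clock}, we have $y_i(\ip{V,\varphi(W^\y\x_i)}-\tau)\ge1$ for all $\y$ and $i$.
\end{proof}

In the next two proofs the examples are indexed by strings $\uu\in\{0,1\}^\ell$, which we also view as elements of $\F_2^\ell$. For a labeling $\y$, let $f_\y:\F_2^\ell\to\F_2$ be defined by $(-1)^{f_\y(\uu)}=y_\uu$.

\subsection{Proof of Theorem \ref{thm:lower}}

We follow the idea of \citet{Pot17} of running through all Boolean functions at once. Reading the $\ell$ bits of $\uu$ one at a time from a unit vector would cost $\sqrt\ell$. To avoid this loss, each step performs a $1/\ell$ fraction of a reading of all the bits, as in the fractional-query model of quantum computation \citep{CGMSY09}.

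\begin{lemma}\label{lem:potechin}
For every $\ell\ge1$ there are $2^\ell$ points that have a program of length $16\ell$, size $2^{2^\ell+1}$ and cost $\Lambda_0=e^{(1+\pi^2)/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of all functions $f:\F_2^\ell\to\F_2$. We work with matrices acting on $\mathbb C^{\mathcal G}$ and regard them as real matrices of size $2|\mathcal G|$. This preserves products and spectral norms, and turns unitary matrices into orthogonal ones.

For $a\in[\ell]$ let $P_a$ be the permutation matrix of the map $f\mapsto f(\cdot+\e_a)$. The $P_a$ are commuting symmetric involutions. Put
\[
E_a=(e^{\ii\pi/\ell}-1)\,\frac{I-P_a}2 .
\]
Then $\|E_a\|\le\pi/\ell$, the matrix $I+E_a$ is unitary, and $(I+E_a)^\ell=P_a$.

Let $d=2^\ell$, and index the coordinates of $\R^d$ by the subsets $Q\subset[\ell]$. Define
\[
(\x_\uu)_Q=e^{-1/2}\ell^{-|Q|/2}\prod_{a\in Q}u_a,
\qquad
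U(\x)=\sum_Qx_Q\,e^{1/2}\ell^{|Q|/2}\prod_{a\in Q}E_a .
\]
We have $\|\x_\uu\|^2\le e^{-1}(1+1/\ell)^\ell\le1$. The squared spectral norms of the coefficients of $U$ sum to at most $e(1+\pi^2/\ell)^\ell\le\Lambda_0^2$. Moreover, $U(\x_\uu)=\prod_a(I+u_aE_a)$ is unitary, and $P_\uu:=U(\x_\uu)^\ell=\prod_aP_a^{u_a}$ is the permutation matrix of $f\mapsto f(\cdot+\uu)$. Any unitary matrix $M$ that does not depend on $\uu$ is also available as a step, through the linear map $\x\mapsto e^{1/2}x_\emptyset M$.

Let $D=\diag((-1)^{f(0)})_{f\in\mathcal G}$, so that $D_\uu:=P_\uu DP_\uu=\diag((-1)^{f(\uu)})_{f\in\mathcal G}$. Let $X_\y$ be the permutation matrix of $f\mapsto f+f_\y$. Then $X_\y D_\uu X_\y=y_\uu D_\uu$, and therefore
\[
\big(X_\y\,U(\x_\uu)^\ell\,D\,U(\x_\uu)^\ell\big)^2=X_\y D_\uu X_\y D_\uu=y_\uu I .
\]
This product has $4\ell+4\le8\ell$ factors. Preceding them by identity steps gives a program of length $16\ell$.
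\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Corollary \ref{cor:program}(1), the ReLU class strongly shatters $2^\ell$ points whenever $R\ge9\Lambda_0(16\ell)^{3/2}$ and $n,d$ are large enough. This proves the second bound.

For the first bound we need one function $\psi$ that serves all $R$. Let $k_\ell=16\ell$, $N_\ell=2^{2^\ell+1}$ and $\lambda_\ell=12\sqrt{k_\ell/N_\ell}$. Choose $\ell_0$ such that $\lambda_{2\ell}\le\lambda_\ell/k_\ell$ for all $\ell\ge\ell_0$. From now on, $\ell$ and $\ell'$ range over the powers of two that are at least $\ell_0$. Let $\Sigma^\pm_\ell=\spec(\lambda_\ell J_\pm)$, for cycles of length $k_\ell$. Then $0\in\Sigma_\ell^+$ and $0\notin\Sigma_\ell^-$. Every non-zero element of $\Sigma_\ell^\pm$ has absolute value between $2\lambda_\ell\sin(\pi/k_\ell)\ge4\lambda_\ell/k_\ell$ and $2\lambda_\ell$. Define
\[
\psi(t)=\dist\Big(t,\ \bigcup_\ell\Sigma_\ell^+\Big).
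\]
This function is $1$-Lipschitz and vanishes on every $\Sigma^+_\ell$, and in particular at $0$.

Let $t\in\Sigma_\ell^-$. If $\ell'>\ell$, the elements of $\Sigma^+_{\ell'}$ have absolute value at most $2\lambda_\ell/k_\ell\le|t|/2$. If $\ell'<\ell$, the non-zero elements of $\Sigma_{\ell'}^+$ have absolute value at least $4\lambda_{\ell'}/k_{\ell'}\ge4\lambda_\ell\ge2|t|$. So for every $\ell'\ne\ell$,
\[
\dist(t,\Sigma^+_{\ell'})\ge\frac{|t|}2\ge\frac12\dist(t,\Sigma_\ell^+).
\]
Thus $\psi$ satisfies the assumption of Lemma \ref{lem:gap}(2) for every pair $(k_\ell,\lambda_\ell)$. By Corollary \ref{cor:program}(2), its class strongly shatters $2^\ell$ points whenever $R\ge272\Lambda_0\ell$. For large $R$, the largest admissible $\ell$ is at least $R/(544\Lambda_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:width}}

To make the size of the program nearly equal to the number of points, we extend the labels to a low-degree polynomial and interpolate it along lines \citep{BF90}. A similar use of interpolation underlies the catalytic programs of \citet{CM24}.

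\begin{lemma}\label{lem:rm}
Let $b,\nu,p$ be positive integers with $2\le p\le2^\nu$, and put $q=2^{b+\nu}$ and $\ell=bp$. There are $2^\ell$ points in $\R^{\ell+1}$ that have a program of length $8q\ell$, size $q^p$ and cost $\sqrt{5(\ell+1)}$.
\end{lemma}

\begin{proof}
The points are $\x_\uu=(1,\uu)/\sqrt{\ell+1}$. For an orthogonal matrix $P$ and $a\in[\ell]$, both $P$ and $P^{u_a}=I+u_a(P-I)$ are linear functions of $\x_\uu$ within the stated cost.

Let $H\subset\F_q$ be an $\F_2$-subspace of dimension $b$, and let $\iota:\F_2^\ell\to H^p$ be an $\F_2$-linear bijection. By interpolation on the grid $H^p$, there is a polynomial $g_\y\in\F_q[z_1,\dots,z_p]$, of degree less than $2^b$ in each variable, with $g_\y(\iota(\uu))=f_\y(\uu)$ for all $\uu$. Its total degree is at most $p(2^b-1)\le q-2$. A univariate polynomial of degree at most $q-2$ sums to zero over $\F_q$. Since the characteristic is two, it follows that for every $\w\in\F_q^p$,
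\begin{equation}\label{eq:line}
\sum_{t\in\F_q\setminus\{0\}}g_\y(t\w+\iota(\uu))=g_\y(\iota(\uu))=f_\y(\uu).
\end{equation}

Fix an additive character $\chi:\F_q\to\{\pm1\}$ with $\chi(1)=-1$. Our matrices are indexed by $\w\in\F_q^p$. For $t\ne0$, let $D_t=\diag(\chi(g_\y(t\w)))_\w$, and let $P_{t,a}$ be the permutation matrix of $\w\mapsto\w+t^{-1}\iota(\e_a)$. Then $P_{t,\uu}:=\prod_aP_{t,a}^{u_a}$ is the translation by $t^{-1}\iota(\uu)$, which is its own inverse, and
\[
P_{t,\uu}D_tP_{t,\uu}=\diag\big(\chi(g_\y(t\w+\iota(\uu)))\big)_\w .
\]
By Eq.~\eqref{eq:line}, the product of these matrices over all $t\neq0$ is $y_\uu I$. It has $(q-1)(2\ell+1)\le4q\ell$ factors, and we precede them by identity steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Take $\nu=\lceil\log\log n\rceil$ and $b=\lceil3\nu/\delta\rceil$, so that $q=2^{b+\nu}=(\log n)^{O(1/\delta)}$. Let $p$ be the largest integer with $N:=q^p\le n^{1-\delta/3}$, and put $\ell=bp$ and $k=8q\ell$. For large $n$ we have $2\le p\le2^\nu$, $\ell+1\le\log n$ and $kN\le n$. By Lemma \ref{lem:rm} and Corollary \ref{cor:program}(1), the ReLU class with
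\[
R=9\sqrt{5(\ell+1)}\,k^{3/2}=(\log n)^{O(1/\delta)}
\]
strongly shatters $2^\ell$ points. Finally, for large $n$,
\[
2^\ell=N^{b/(b+\nu)}\ge\big(n^{1-\delta/3}/q\big)^{1-\delta/3}\ge n^{1-\delta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:init}}

The initialization lets an example supply its own steps of the cycle at no cost in $R$. A decoder with a constant number of queries then gives a cycle of constant length.

\begin{proof}[Proof of Theorem \ref{thm:init}]
Let $N=3M$. By padding we may assume that $n=16N$. Take $\mathcal C$, $\pi_{i,t}$ and $\xi_{i,j}$ from Lemma \ref{lem:ldc}. For $j>\lceil\alpha\beta M/9\rceil$, choose $\xi_{i,j}$ so that the probability in that lemma is at least $\frac12$. Define
\[
\Omega_{i,\y}=\diag\Big(\xi_{i,j}\prod_{t=1}^3\mathcal C(\y)_{\pi_{i,t}(j)}\Big)_{j\in[N]},
\qquad
\omega_\y(i)=\frac{\Tr\Omega_{i,\y}}N\in[-1,1].
\]
For every $i$ we have $\E_\y[y_i\omega_\y(i)]\ge\frac{\alpha\beta}{27}\cdot\frac\beta8$. By Lemma \ref{lem:mv}, there is $c=c(\alpha,\beta)>0$ such that the functions $c^{-1}\omega_\y$ strongly shatter at least $cm$ indices. It remains to realize these functions by networks.

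Let $D_\y=\diag(\mathcal C(\y))$. Permuting the diagonal of $D_\y$ amounts to conjugating it by a permutation matrix. Hence
\[
\Omega_{i,\y}=P_{i,3}D_\y P_{i,2}D_\y P_{i,1}D_\y P_{i,0}
\]
for signed permutation matrices $P_{i,t}$ that do not depend on $\y$. Preceded by nine identity steps, these seven factors form a cycle of length $16$. Since $J$ is linear, the matrix of this cycle is $X_i+Y_\y$, where $Y_\y$ collects the three steps equal to $D_\y$ and $X_i$ collects the others. Both $X_i$ and $Y_\y$ have Frobenius norm at most $\sqrt{32N}$. Put
\[
\lambda=\frac1{8\sqrt N},\qquad\x_i=\Big(\lambda X_i,\frac1{\sqrt2}\Big),\qquad W^\y(X,t)=X+\sqrt2\,t\lambda Y_\y .
\]
Then $\|\x_i\|\le1$, $\|W^\y-W^0\|_F\le1$ and $W^\y\x_i=\lambda(X_i+Y_\y)$. By Lemmas \ref{lem:clock} and \ref{lem:gap}, there is $V$ of unit Frobenius norm such that for all $i$ and $\y$,
\[
\ip{V,\relu(W^\y\x_i)}=\tau+\frac\gamma{16}\,\omega_\y(i),\qquad\text{where }\gamma\ge\frac1{48}.
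\]
Multiplying $V$ by $r=768/c$ proves the first claim. For the second, Eq.~\eqref{eq:efr} provides a code of constant quality with $48M\le n$ and $\log m\gtrsim(\log\log n)^2/\log\log\log n$.
\end{proof}

\section{Discussion and Open Questions}

Norm-based bounds for element-wise activations rely on the basis being fixed. If the same scalar function is applied in the eigenbasis of the hidden layer, the worst-case sample complexity becomes exponential in the norm, and for the ReLU it can be polynomial in the width. Some structure does survive, since the exponent is linear in the norm rather than quadratic. Our lower bounds use an unrestricted linear first layer, as in Eq.~\eqref{eq:class}. They do not directly cover architectures that allow only maps of the form $X\mapsto AXA^T$, such as that of \citet{HVG17}.

Our bounds are tight over all Lipschitz functions, but two questions remain for the ReLU itself. The first concerns the norm. By Theorems \ref{thm:upper} and \ref{thm:lower}, the logarithm of its size-independent shattering dimension lies between $R^{2/3}$ and $R$, up to constant factors. We do not know the right exponent.

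The second concerns the width. In the setting of Theorem \ref{thm:width}, counting parameters gives an upper bound of $\tilde O(n^2)$, while our lower bound is $n^{1-\delta}$. Our programs keep the labels in diagonal matrices, and so use only about $n$ of the available entries. Can the matrix ReLU shatter $n^{2-\delta}$ points with poly-logarithmic norms, or is the square root of the width the true limit?

\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.15483(2026)]{PSM26}
Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

\bibitem[Bartlett et al.(1996)]{BLW96}
P.~L. Bartlett, P.~M. Long, and R.~C. Williamson. Fat-shattering and the learnability of real-valued functions. \emph{J. Comput. System Sci.}, 52(3), 1996.

\bibitem[Bartlett et al.(2017)]{BFT17}
P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. In \emph{NeurIPS}, 2017.

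\bibitem[Beaver and Feigenbaum(1990)]{BF90}
D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. In \emph{STACS}, 1990.

\bibitem[Ben-Aroya et al.(2008)]{BRW08}
A.~Ben-Aroya, O.~Regev, and R.~de~Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. In \emph{FOCS}, 2008.

\bibitem[Bri\"et et al.(2012)]{BNR12}
J.~Bri\"et, A.~Naor, and O.~Regev. Locally decodable codes and the failure of cotype for projective tensor products. arXiv:1208.0539, 2012.

\bibitem[Cade and Montanaro(2017)]{CM17}
C.~Cade and A.~Montanaro. The quantum complexity of computing Schatten $p$-norms. arXiv:1706.09279, 2017.

\bibitem[Cleve et al.(2009)]{CGMSY09}
R.~Cleve, D.~Gottesman, M.~Mosca, R.~D. Somma, and D.~Yonge-Mallo. Efficient discrete-time simulations of continuous-time quantum query algorithms. In \emph{STOC}, 2009.

\bibitem[Cook and Mertz(2024)]{CM24}
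J.~Cook and I.~Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. In \emph{STOC}, 2024.

\bibitem[Daniely and Granot(2019)]{DG19}
A.~Daniely and E.~Granot. Generalization bounds for neural networks via approximate description length. In \emph{NeurIPS}, 2019.

\bibitem[Daniely and Granot(2024)]{DG24}
A.~Daniely and E.~Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. In \emph{ALT}, 2024.

\bibitem[Efremenko(2009)]{Efr09}
K.~Efremenko. 3-query locally decodable codes of subexponential length. In \emph{STOC}, 2009.

\bibitem[Goel et al.(2017)]{GKKT17}
S.~Goel, V.~Kanade, A.~Klivans, and J.~Thaler. Reliably learning the ReLU in polynomial time. In \emph{COLT}, 2017.

\bibitem[Golowich et al.(2018)]{GRS18}
N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018.

\bibitem[Huang and Van Gool(2017)]{HVG17}
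Z.~Huang and L.~Van Gool. A Riemannian network for SPD matrix learning. In \emph{AAAI}, 2017.

\bibitem[Ionescu et al.(2015)]{IVS15}
C.~Ionescu, O.~Vantzos, and C.~Sminchisescu. Matrix backpropagation for deep networks with structured layers. In \emph{ICCV}, 2015.

\bibitem[Janzing and Wocjan(2007)]{JW07}
D.~Janzing and P.~Wocjan. A simple PromiseBQP-complete matrix problem. \emph{Theory of Computing}, 3, 2007.

\bibitem[Ji et al.(2026)]{JLSWZ26}
Z.~Ji, T.~Li, C.~Shao, X.~Wang, and Y.~Zhang. DQC1-completeness of normalized trace estimation for functions of log-local Hamiltonians. arXiv:2604.01519, 2026.

\bibitem[Lei and Xie(2026)]{LX26}
Y.~Lei and Y.~Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.

\bibitem[Magen and Shamir(2023)]{MS23}
R.~Magen and O.~Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. In \emph{NeurIPS}, 2023.

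\bibitem[Mendelson and Vershynin(2003)]{MV03}
S.~Mendelson and R.~Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.}, 152, 2003.

\bibitem[Neyshabur et al.(2015)]{NTS15}
B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

\bibitem[O'Reilly and Chandrasekaran(2021)]{OC21}
E.~O'Reilly and V.~Chandrasekaran. Spectrahedral regression. arXiv:2110.14779, 2021.

\bibitem[Potechin(2017)]{Pot17}
A.~Potechin. A note on amortized branching program complexity. In \emph{CCC}, 2017.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SSBD14}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem[Shalev-Shwartz et al.(2011)]{SSS11}
S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 40(6), 2011.

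\bibitem[Shtoff(2026)]{Sht26}
A.~Shtoff. The spectral neuron. arXiv:2608.08003, 2026.

\bibitem[Vardi et al.(2022)]{VSS22}
G.~Vardi, O.~Shamir, and N.~Srebro. The sample complexity of one-hidden-layer neural networks. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
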